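# BOUNDARY ROBUSTNESS AT FINITE SHIFT: A SHARP KIRCHHOFF LAW FOR BALANCED ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One electrical circuit controls the boundaries of a mass-constrained partition under shifts of any size. The Boundary Circuit Law of Anonymous (under review) gives the velocity of an interface and bounds it through an effective resistance $R_{ij}$. We prove both statements for the displacement itself, for hard and entropic assignments with affine cost differences. For a log-concave density, the voltage drop across an interface lies in an explicit interval of length $R_{ij}\,\mathrm{KL}(\mu\|m)$, where $\mu$ and $m$ are the masses before and after rebalancing. For a density within a factor $\kappa$ of a log-concave one, the first-order resistance bound remains valid after multiplication by $O(\kappa\log(\kappa/m_{\min}))$. This factor depends on neither dimension nor temperature, and its order is optimal for every target and every $\kappa$. For hard partitions of a $d$-dimensional convex body with density ratio $\kappa$, the optimal factor is exactly $\kappa d$. Interfaces may appear and disappear freely. We also give a certificate for Sinkhorn heads on arbitrary samples, and show that nonlocality persists at finite shift between partitions with identical, equal-mass cells.

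## 1 INTRODUCTION

When the data under a balanced assignment shift, its dual potentials must change to restore the prescribed masses, and its boundaries move. Anonymous (under review), cited below as [BRN], describes this motion by a circuit. The mass imbalance $b$ is a current on the region-adjacency graph, whose Laplacian is $L$. Theorems 2 and 3 of [BRN] state that, for infinitesimal shifts,

$$L\dot w=b,\qquad |\dot w_i-\dot w_j|\le\sqrt{R_{ij}}\,\|b\|_{L^\dagger}.$$

These statements do not certify a displacement, and [BRN] reports that the bound is exceeded on 20.3% of its tumour measurements. Its remainder estimate (Theorem 8 there) assumes a fixed combinatorial type. It also involves the spectral gap and the derivative of the Laplacian along the whole unknown path.

The difficulty is that the circuit changes during rebalancing. An interface of large conductance can vanish almost at once, so the old and new circuits cannot be compared edge by edge. We compare their energies instead, using an inequality on each triple of programs to account for the lost edges.

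**Assumptions and scope.** The main theorems assume affine cost differences, as every experiment in [BRN] does, and a density comparable to a log-concave one. This includes Gaussians and all positive continuous densities on a convex body. The infinitesimal law needs less, but Proposition 8 shows that a finite-shift bound must pay for the comparison constant. Theorem 7 allows arbitrary costs and data, under a checkable condition on the shift.

**Contributions.**

- **A circuit law for displacements.** The finite change of potentials solves a Kirchhoff system whose unknown part is a nonnegative current of known total (Theorem 2).
- **A resistance bound for shifts of any size.** This is the main result (Theorem 3). Its constant is optimal up to a factor of 12 in the log-concave class, and exactly optimal on convex bodies (Proposition 8).
- **Nonlocality and finite samples.** We extend the impossibility theorem of [BRN] to finite shifts and neighbourhoods of any graph radius (Theorem 6), and certify entropic heads without distributional assumptions (Theorem 7).

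## 2 RELATED WORK

**Semi-discrete transport, and what is borrowed.** The dual problem is due to Aurenhammer et al. (1998). For its Laplacian Hessian and its differentiation, see Kitagawa et al. (2019) and De Gournay et al. (2019). The per-interface reading belongs to [BRN]. Concavity properties of cell masses go back to Caplin & Nalebuff (1991), building on Prékopa (1973). Mérigot et al. (2020) combine them with integration of the Hessian along a segment of potentials, and Delalande (2022) uses Prékopa's theorem in the entropic case. We use both ideas. Those works bound the Hessian below by a variance, which discards the circuit. Theorem 4 bounds it below by the initial Hessian.

**Quantitative stability.** Bansil & Kitagawa (2022, Theorem 1.10) bound finite changes of potentials in Euclidean norm. Their constant contains $K^4$, a Poincaré constant and a negative power of the smallest mass. Sharp $L^2$ stability of potentials and maps in terms of $W_2$ is now known for uniform and log-concave sources (OpenAI, 2026; Ruan, 2026; Wang & Wang, 2026). Caja-Lopez et al. (2026) integrate the linear response between non-degenerate densities. These estimates concern the solution as a whole and do not compare the motion of a given interface with its resistance.

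**Linearisation and circuit energies.** Peyre (2018) compares $W_2$ with its linearisation, the $\dot H^{-1}$ norm, at finite distance. Theorem 3 is an inequality of that kind around an arbitrary semi-discrete solution. Robertson et al. (2024) prove a local comparison on a fixed graph. For Sinkhorn problems, the standard Hessian comparison (Cohen et al., 2017) loses a factor exponential in $\|\Delta w\|_\infty/\varepsilon$, whereas ours is uniform in the temperature $\varepsilon$. Comparing Dirichlet energies across a change of adjacency has a planar precedent in Rippa (1990) and Glickenstein (2005).

## 3 MASS-CONSTRAINED PARTITIONS AND THEIR FROZEN CIRCUIT

**Setup and notation.** Let $q$ be a probability density on $\mathbb R^d$, and let $c_1,\dots,c_K$ be the costs of $K\ge2$ programs. Potentials $w\in\mathbb R^K$ give program $k$ the score $w_k-c_k(x)$.

At temperature $\varepsilon=0$, cell $k$ is the set where that score is largest, and $M^0_k(w)$ is its mass. The interface $B_{ij}$ is the intersection of cells $i$ and $j$, and its margin is $\gamma_{ij}=\|\nabla(c_i-c_j)\|$. At temperature $\varepsilon>0$, the assignment probabilities are $p_k(x)\propto e^{(w_k-c_k(x))/\varepsilon}$, and $M^\varepsilon_k(w)=\mathbb E_q\,p_k$. The conductances and the Laplacian are defined by

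$$h^0_{ij}=\frac1{\gamma_{ij}}\int_{B_{ij}}q\,d\mathcal H^{d-1},\qquad h^\varepsilon_{ij}=\frac{\mathbb E_q[p_ip_j]}{\varepsilon},\qquad v^\top L^\varepsilon(w)v=\sum_{i<j}h^\varepsilon_{ij}(w)(v_i-v_j)^2 .$$

A shift may change the costs, the density and the target masses together. From now on $(c,q,m)$ are the *shifted* data and $w^0$ is the old potential vector. The new one, $w^1$, solves $M^\varepsilon(w^1)=m$. Put

$$\mu=M^\varepsilon(w^0),\quad b=m-\mu,\quad L=L^\varepsilon(w^0),\quad \Delta w=w^1-w^0,\quad \Delta_{ij}=\Delta w_i-\Delta w_j .$$

We call $L$ the *frozen circuit*. Computing it requires no rebalancing, and it is the unperturbed circuit when only the targets change. Write $\|v\|_A^2=v^\top Av$, $R_{ij}=\|e_i-e_j\|_{L^\dagger}^2$ and $m_{\min}=\min_km_k$.

**Assumption 1.**

- (A1) Each $c_i-c_j$, $i\ne j$, is affine and non-constant.
- (A2) $\alpha\rho\le q\le\kappa\alpha\rho$ for a log-concave probability density $\rho$ and constants $\alpha>0$, $\kappa\ge1$. The density $q$ is continuous on the interior $\Omega$ of the support of $\rho$.
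- (A3) All $\mu_k$ and $m_k$ are positive.

After subtracting a common function, we may take every $c_k$ to be affine. The signed distance from a point $x$ of the old interface to the new hyperplane between $i$ and $j$ is exactly

$$\frac{\Delta_{ij}-\Delta(c_i-c_j)(x)}{\gamma_{ij}},\tag{1}$$

where $\Delta(c_i-c_j)$ is the change in the cost difference. That change is known, so it remains to control $\Delta_{ij}$.

**Lemma 1** (Standard facts). *Let Assumption 1 hold.*

1. *For $\varepsilon>0$, $\partial M^\varepsilon/\partial w=L^\varepsilon$, and $\partial h_{ij}^\varepsilon/\partial w_k=-2\varepsilon^{-2}\,\mathbb E_q[p_ip_jp_k]$ for distinct $i,j,k$.*
2. *If $q$ is log-concave and $\varepsilon>0$, then $M_k^\varepsilon$ and $h^\varepsilon_{ij}$ are log-concave in $w$.*
3. *If all hard cells at $w$ have positive mass, then $L^0(w)$ is connected, and $M^\varepsilon(w)\to M^0(w)$ and $L^\varepsilon(w)\to L^0(w)$ as $\varepsilon\to0$.*

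Appendix A contains the proofs for this section and the next.

## 4 THE FINITE-SHIFT CIRCUIT LAW

Define the *logarithmic current* and its deficit by

$$\ell_k=\mu_k\log\frac{m_k}{\mu_k},\qquad D=-\sum_k\ell_k=\mathrm{KL}(\mu\|m).$$

**Theorem 2** (Finite-shift circuit law). *Let Assumption 1 hold with $q$ log-concave, and let $\varepsilon\ge0$. There is a probability vector $\pi$ such that*

$$\boxed{L\,\Delta w=\ell+D\,\pi.}\tag{2}$$

*For $i\ne j$, let $U$ solve $LU=e_i-e_j$ with $U_j=0$. Both $\Delta_{ij}$ and its first-order prediction lie in $[\,U^\top\ell,\ U^\top\ell+R_{ij}D\,]$. In particular,*

$$\big|\Delta_{ij}-(e_i-e_j)^\top L^\dagger b\big|\le R_{ij}\,\mathrm{KL}(\mu\|m).\tag{3}$$

Since $D\le\sum_kb_k^2/m_k$, the error is of second order, and the infinitesimal law is recovered as $b\to0$. Everything on the right of (3) is known before rebalancing. The next theorem goes beyond log-concave densities and has no additive remainder.

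**Theorem 3** (Effective-resistance bound for shifts of any size). *Let Assumption 1 hold, let $\varepsilon\ge0$, and set $N=1+2\log(\kappa K^2/m_{\min})$. Then*

$$\|\Delta w\|_L\le\kappa N\,\|b\|_{L^\dagger},\qquad\boxed{|\Delta_{ij}|\le\kappa N\sqrt{R_{ij}}\,\|b\|_{L^\dagger}.}\tag{4}$$

*If $\varepsilon=0$ and $\rho$ is uniform on a convex body, (4) also holds with $N=d$. In both cases $L$ and $R_{ij}$ may instead be computed from any other density satisfying (A2) with the same $\rho,\alpha,\kappa$.*

The last sentence permits the unperturbed circuit under covariate shift. By (1), when the costs are fixed, the susceptibility $\sqrt{R_{ij}}/\gamma_{ij}$ of [BRN] bounds actual displacements. For a log-concave density and equal targets, the extra factor is $1+6\log K$ in every dimension and at every temperature.

Theorem 3 follows from a comparison of circuits.

**Theorem 4** (A circuit cannot weaken quickly). *Assume (A1), let $q$ be log-concave and let $\varepsilon>0$. For arbitrary $w^0,w^1$ and $0\le t<1$, put $w^t=(1-t)w^0+tw^1$.*

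*(a) With $m_*=\min_kM_k^\varepsilon(w^1)$ and $\Lambda=2\log(K^2/m_*)$,*
$$L^\varepsilon(w^t)\succeq(1-t)^\Lambda L^\varepsilon(w^0).$$

*(b) If $q$ is uniform on a convex body and every hard cell at $w^1$ has positive mass, then*
$$L^{(1-t)\varepsilon}(w^t)\succeq(1-t)^{d-1}L^\varepsilon(w^0).$$

The proof gives each pair $(i,j)$ its own destination $w^1+a^{ij}$, at which that pair still shares an interface. The offsets $a^{ij}$ all come from one convex function. As a result, their combined effect on the energy has a definite sign.

### 4.1 Nonlocality survives finite shifts and equal masses

**Corollary 5** (Transfer across one interface). *In the setting of Theorem 2, let $b=\beta(e_i-e_j)$ with $0<\beta<\mu_j$. Then*

$$R_{ij}\,\mu_i\log\Big(1+\frac\beta{\mu_i}\Big)\le\Delta_{ij}\le-R_{ij}\,\mu_j\log\Big(1-\frac\beta{\mu_j}\Big).$$

Since $R_{ij}\le1/h_{ij}$, the upper bound gives a finite-shift certificate that uses only the two cells. The lower bound gives an impossibility.

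**Theorem 6** (No graph neighbourhood is informative). *Let $1\le r<n$ and $K=2n$. There are two hard assignments, $\mathrm L$ and $\mathrm H$, of the uniform density on the unit square with the following properties.*

- *Both have the same cells, a $2\times n$ grid of rectangles of mass $1/K$.*
- *Their costs agree in the first $r$ columns. All their margins and conductances agree, except on the two interfaces between columns $r$ and $r+1$.*
- *For every $0<\beta\le1/(2K)$, transferring target mass $\beta$ between the two cells of the first column moves their interface at least $K/(4r)$ times further in $\mathrm H$ than in $\mathrm L$.*

Theorem 6 of [BRN] compares velocities and fixes the data in a tube around one interface. Its planar realisation needs vanishing cell masses.

### 4.2 Entropic partitions: a certificate on arbitrary samples

Here we drop Assumption 1. The costs are arbitrary, and $q$ may be any probability measure, including a finite sample. Put $g_k=\mu_kb_k/m_k$ and $S=\varepsilon L-\operatorname{diag}(g)$. Let $S_{-j}$ and $g_{-j}$ be obtained by deleting index $j$.

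**Theorem 7** (Distribution-free certificate). *Let $\varepsilon>0$ and suppose that $S_{-j}$ is positive definite. This holds whenever $\sum_k\max(g_k,0)R_{kj}<\varepsilon$. Then, for all $i\neq j$,*

$$\Delta_{ij}\le\varepsilon\log\big(1+[S_{-j}^{-1}g_{-j}]_i\big).$$

If $S_{-i}$ is also positive definite, exchanging $i$ and $j$ gives a lower bound. As $b\to0$, both bounds equal $(e_i-e_j)^\top L^\dagger b+O(\|b\|^2)$.

## 5 EXTREMAL EXAMPLES

**Proposition 8** (Sharpness). *The following hold already for hard partitions.*

1. *For $K=2$ and any $\mu$, $m$ and $h_{12}$, each endpoint of the interval in Theorem 2 is attained by a log-concave instance.*
2. *For every $K$, $m$ and $\kappa$, a constant valid under Assumption 1 in the boxed bound (4) is at least $\frac\kappa2\log(2\kappa/m_{\min})$. The constant $\kappa N$ is at most 12 times this.*
3. *For every $d$ and $\kappa$, the constant $\kappa d$ for convex bodies cannot be lowered.*

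The two subsections prove the proposition.

### 5.1 Can the interval be shorter?

Take $q=e^{-x}$ on $(0,\infty)$. Let cell $i$ be $[a,\infty)$ with $e^{-a}=\mu_i$, and choose the margin $\gamma=\mu_i/h_{12}$. The new boundary $a'$ satisfies $e^{-a'}=m_i$. Hence $\Delta_{ij}=\gamma(a-a')=R_{ij}\ell_i$, which is the lower endpoint. Making cell $j$ the unbounded one gives $\Delta_{ij}=-R_{ij}\ell_j$, the upper endpoint.

### 5.2 Can the constants be smaller?

On the line, the cells are consecutive intervals and the circuit is a path. Give the last cell the smallest target. Give the last interface margin $1$ and all others margin $\eta$. Suppose the last interface moves from $a$ to $a'$. Its resistance is $1/q(a)$, and $\|b\|^2_{L^\dagger}=b_K^2/q(a)+O(\eta)$. As $\eta\to0$, this interface therefore satisfies

$$\frac{|\Delta_{ij}|}{\sqrt{R_{ij}}\,\|b\|_{L^\dagger}}\longrightarrow\frac{q(a)\,(a'-a)}{\int_a^{a'}q}.\tag{5}$$

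Define $a_*$ by $e^{a_*}=1+\kappa(1-m_{\min})/m_{\min}$. The probability density proportional to $e^{-x}$ on $(0,a_*)$ and to $\kappa e^{-x}$ beyond gives mass $m_{\min}$ to $(a_*,\infty)$. Fix $a\in(0,a_*)$. Approximate the step multiplier by continuous multipliers with values in $[1,\kappa]$ that equal $\kappa$ at $a$. Then $a'\to a_*$, and the right side of (5) tends to

$$\frac{\kappa e^{-a}(a_*-a)}{e^{-a}-e^{-a_*}}\ge\kappa(a_*-a).$$

Let $a\to0$. Since $m_{\min}\le\frac12$, we have $e^{a_*}\ge1+\kappa/(2m_{\min})\ge\sqrt{2\kappa/m_{\min}}$. Finally, $K\le1/m_{\min}$ gives $N\le6\log(2\kappa/m_{\min})$. This proves part 2.

For part 3, take a cone in $\mathbb R^d$ on which $x_1$ has distribution function $x_1^d$ under the uniform measure. Use two cells separated by $\{x_1=a\}$. The ratio on the left of (5) then equals the right side, with $q$ replaced by its $x_1$-marginal. Multiply the uniform density by a continuous bump of height $\kappa$ at $x_1=a$, and renormalise. As the bump narrows, the ratio tends to $\kappa da^{d-1}(a-a')/(a^d-a'^d)$. This tends to $\kappa d$ as $a'\to0$. ∎

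## 6 DISCUSSION, LIMITATIONS AND CONCLUSION

**Why adjacency changes are harmless.** [BRN] observed that creating or destroying interfaces did not damage its predictions, and left a finite-shift guarantee open. Theorems 2 and 3 supply one. The first uses only the concavity of log-masses and the second only total energy, so neither needs any particular interface to survive.

**What is and is not covered.** The signed interval requires log-concavity, and the general constant is determined only within a factor of 12. Under cost drift, the circuit must be evaluated with the new costs. Theorem 7 is conditional on its positivity test, and we have not run it on the data of [BRN]. Within these limits, the circuit computed before rebalancing certifies how far every boundary moves.

## REFERENCES

Anonymous. Boundary robustness is nonlocal: a Kirchhoff law for balanced assignment. Under review. [BRN]

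F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

M. Bansil, J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. *IMRN*, 2022.

F.-U. Caja-Lopez, M. G. Delgadino, J. Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge–Kantorovich distance. arXiv:2605.24232, 2026.

A. Caplin, B. Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica*, 1991.

M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.

F. De Gournay, J. Kahn, L. Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. *Numerische Mathematik*, 2019.

A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

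D. Glickenstein. Geometric triangulations and discrete Laplacians on manifolds. arXiv:math/0508188, 2005.

J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *JEMS*, 2019.

D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.

Q. Mérigot, A. Delalande, F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*, 2020.

OpenAI. Sharp one-third stability of Brenier maps. Preprint, 2026.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

S. Rippa. Minimal roughness property of the Delaunay triangulation. *Computer Aided Geometric Design*, 1990.

S. Robertson, Z. Wan, A. Cloninger. Resistance distance and linearized optimal transport on graphs. arXiv:2404.15261, 2024.

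Y. Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

S. Wang, X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

## A PROOFS

We use Prékopa's theorem: integrating a log-concave function over some of its variables gives a log-concave function of the others. In particular, affine images of log-concave laws are log-concave.

### A.1 Lemma 1

Part 1 follows from $\partial p_i/\partial w_k=p_i(\delta_{ik}-p_k)/\varepsilon$. For part 2, $\log p_k$ is jointly concave in $(x,w)$, so Prékopa's theorem applies to $qp_k$ and $qp_ip_j$.

For part 3, the masses converge by dominated convergence. Let $\Pi$ be the hyperplane where scores $i$ and $j$ tie. Both of its sides have positive mass, so it meets $\Omega$, and $\Pi\cap\partial\Omega$ is $\mathcal H^{d-1}$-null. No third score ties with these two on all of $\Pi$. Otherwise the three scores would differ by multiples of one affine function, and the middle one would have a null cell.

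Write $x=x'+(\varepsilon s/\gamma_{ij})\nu$, with $x'\in\Pi$ and $\nu$ a unit normal. Then

$$h_{ij}^\varepsilon=\gamma_{ij}^{-1}\int_\Pi\int_{\mathbb R}p_ip_j\,q\,ds\,dx'.$$

We have $p_ip_j\le e^s/(1+e^s)^2$, which has integral one. Also $q(x)\le Ce^{-\|x\|/C}$ for some $C$, because $\rho$ is log-concave. For almost every $x'$, the integrand tends to $1_{B_{ij}}(x')\,q(x')\,e^s/(1+e^s)^2$. Dominated convergence gives $h^\varepsilon_{ij}\to h^0_{ij}$.

A generic segment in $\Omega$ between two cells avoids all triple ties. It therefore crosses only interfaces of positive conductance, which proves connectivity. ∎

### A.2 Theorem 2 and Corollary 5

For $\varepsilon>0$, the concave function $\log M_k^\varepsilon$ lies below its tangent at $w^0$. Thus

$$\big(L^\varepsilon(w^0)\Delta w\big)_k\ge M_k^\varepsilon(w^0)\log\frac{M_k^\varepsilon(w^1)}{M_k^\varepsilon(w^0)}.$$

Keeping $w^0,w^1$ fixed and using Lemma 1(3) extends this to $\varepsilon=0$. So $L\Delta w-\ell$ is nonnegative. Its entries sum to $D$ because $\mathbf 1^\top L=0$, and (2) follows.

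The vector $U$ is harmonic away from $i$ and $j$, so the maximum principle gives $0=U_j\le U_k\le U_i=R_{ij}$. Hence

$$\Delta_{ij}=U^\top L\Delta w=U^\top\ell+D\,U^\top\pi$$

lies in the stated interval. Since $\log x\le x-1$, the vector $b-\ell$ is also nonnegative with sum $D$. Therefore $U^\top b=(e_i-e_j)^\top L^\dagger b$ lies in the same interval.

In Corollary 5 only $\ell_i$ and $\ell_j$ are nonzero, so the interval is $[R_{ij}\ell_i,\,-R_{ij}\ell_j]$. ∎

### A.3 Offsets from a convex function

For $a\in\mathbb R^K$, let

$$F_{ij}(a)=\big\{z\in\mathbb R^K:\ z_i+a_i=z_j+a_j=\max_k(z_k+a_k)\big\}.$$

Let $\psi:\mathbb R^K\to\mathbb R$ be convex, with $\psi(e_k)=0$ for all $k$. For a pair $i\ne j$, put $y_s=(1-s)e_i+se_j$ and

$$u_k(s)=\max_{z\in\partial\psi(y_s)}(z_k-z_i),\qquad a^{ij}=-\int_0^1u(s)\,ds .$$

The $u_k$ are one-sided directional derivatives of $\psi$, so they are bounded and measurable. Outside a countable set of $s$, the derivative $\xi(s)=\frac d{ds}\psi(y_s)$ exists, and $z_j-z_i=\xi(s)$ throughout $\partial\psi(y_s)$. For these $s$,

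$$u_i(s)=0,\qquad u_j(s)=\xi(s),\qquad\partial\psi(y_s)\subset F_{ij}(-u(s)).\tag{6}$$

Since $\int_0^1\xi=0$, we have $a^{ij}_i=a^{ij}_j=0$ and $a^{ij}=a^{ji}$.

**Lemma 9.** *For all $v,w\in\mathbb R^K$ and $\varepsilon>0$,*

$$\sum_{i<j}(v_i-v_j)^2\,\nabla h^\varepsilon_{ij}(w)\cdot a^{ij}\le0 .$$

*Proof.* By Lemma 1(1), the left side equals $-2\varepsilon^{-2}\sum_{i<j<k}\mathbb E_q[p_ip_jp_k]\,T_{ijk}$, where

$$T_{ijk}=a^{ij}_k(v_i-v_j)^2+a^{jk}_i(v_j-v_k)^2+a^{ki}_j(v_k-v_i)^2 .$$

We show that $T_{ijk}\ge0$. We may assume that $v_i,v_j,v_k$ are not all equal. Cut the triangle with vertices $e_i,e_j,e_k$ into the chords $\{\langle v,y\rangle=\theta\}$. These have direction

$$\tau=(v_j-v_k)e_i+(v_k-v_i)e_j+(v_i-v_j)e_k .$$

By convexity, the derivative of $\psi$ along $\tau$ at the exit of a chord is at least its value at the entry. Both derivatives are taken from inside the triangle. We integrate the difference over $\theta$.

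On the side $[e_i,e_j]$ we have $|d\theta|=|\tau_k|\,ds$. Chords enter there if $\tau_k>0$ and exit there if $\tau_k<0$. Since $\tau=\tau_j(e_j-e_i)+\tau_k(e_k-e_i)$, the derivative from inside equals $\tau_j\xi(s)+\tau_ku_k(s)$ in both cases, for almost every $s$. This side therefore contributes

$$-\tau_k\int_0^1\big(\tau_j\xi+\tau_ku_k\big)\,ds=(v_i-v_j)^2a_k^{ij}.$$

Adding the three sides gives $T_{ijk}\ge0$. ∎

### A.4 Theorem 4(a)

Write $h_{ij}=h^\varepsilon_{ij}$. We construct $\psi$ whose offsets satisfy

$$h_{ij}(w^1+a^{ij})\ge e^{-\Lambda}\sup_wh_{ij}(w)\qquad\text{for all }i\ne j.\tag{7}$$

*Step 1: a hard partition in score space.* We use the Gumbel representation of the softmax (McFadden, 1974). Let $X\sim q$, and let $G_1,\dots,G_K$ be standard Gumbel variables, all independent. Put

$$Z_k=w^1_k-c_k(X)+\varepsilon G_k.$$

The law $P$ of $Z$ is log-concave. Let $f$ be its density, obtained by averaging the conditional densities given $X$. The probability that $Z_k$ is the largest coordinate is $M_k^\varepsilon(w^1)\ge m_*$. Moreover,

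$$h_{ij}(w^1+a)=\int_{F_{ij}(a)}f\,dz_{-j},\tag{8}$$

where the hyperplane is parametrised by the coordinates other than $z_j$. To verify (8), condition on $X$ and put $E_k=e^{(w^1_k+a_k-c_k(X))/\varepsilon}$. The integral becomes

$$\frac{E_iE_j}{\varepsilon^2}\int_{\mathbb R}e^{-2\theta/\varepsilon}\exp\Big(-e^{-\theta/\varepsilon}\sum_kE_k\Big)d\theta=\frac{E_iE_j}{\varepsilon(\sum_kE_k)^2}=\frac{p_ip_j}\varepsilon .$$

Let $f_{ij}$ be the density of $Z_j-Z_i$, which is continuous and log-concave, and let $H_{ij}=\max f_{ij}$. By (8), $\sup_wh_{ij}(w)\le H_{ij}$.

*Step 2: giving each pair a small mass.* Let $\Gamma$ be the union of the segments $[e_i,e_j]$, each carrying the measure $ds$ of mass one. Put $\lambda=2m_*/K^2$ and $\bar\lambda=\lambda\binom K2<m_*$. Choose a closed ball $Q\subset\mathbb R^K$ so large that each set

$$Q_k=\{z\in Q:\ z_k>z_l\ \text{for all }l\ne k\}$$

has $P(Q_k)>\bar\lambda$. Among $\psi\in C(\Gamma)$ with $\psi(e_k)\le0$ for all $k$, minimise

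$$J(\psi)=\int_Q\phi_\psi\,dP+\lambda\int_\Gamma\psi\,ds,\qquad\phi_\psi(z)=\max_{y\in\Gamma}\{\langle z,y\rangle-\psi(y)\}.$$

The function $\hat\psi(y)=\max_{z\in Q}\{\langle z,y\rangle-\phi_\psi(z)\}$ is convex on $\mathbb R^K$, with a Lipschitz constant depending only on $Q$. It satisfies $\hat\psi\le\psi$ on $\Gamma$ and $\phi_{\hat\psi}=\phi_\psi$ on $Q$. So it is admissible, and

$$J(\psi)\ge J(\hat\psi)\ge(P(Q)-\bar\lambda)\,|\hat\psi(e_1)|-C$$

with $C$ independent of $\psi$. By Arzelà–Ascoli a minimiser exists, and we may take it to satisfy $\psi=\hat\psi$.

Every maximiser in the definition of $\phi_\psi(z)$ is a subgradient of $\phi_\psi$ at $z$. So the maximiser $Y(z)$ is unique wherever $\phi_\psi$ is differentiable, hence $P$-almost everywhere. For such $z\in Q$, the identity $\psi=\hat\psi$ gives $z\in\partial\psi(Y(z))$.

Call $e_k$ *active* if $\psi(e_k)=0$. Vary $\psi$ in a direction $\chi\in C(\Gamma)$ that vanishes at the active vertices. Both signs are admissible, and dominated convergence gives

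$$\int_Q\chi(Y)\,dP=\lambda\int_\Gamma\chi\,ds.$$

Thus, away from the active vertices, the law of $Y$ under $P|_Q$ is $\lambda\,ds$.

On $Q_k$, the maximiser cannot be an active vertex $e_l\ne e_k$, because $z_l<z_k-\psi(e_k)$. If $e_k$ were inactive, this would force $P(Q_k)\le\bar\lambda$, contrary to the choice of $Q$. So $\psi(e_k)=0$ for every $k$, and Section A.3 applies.

*Step 3: proof of (7).* Fix $i\ne j$ and write $H=H_{ij}$. Let $W$ be the set of differentiability points $z\in Q$ for which $Y(z)$ lies in the open segment $(e_i,e_j)$. Define

$$A(\theta)=\int_{\{z_j-z_i=\theta\}}1_Wf\,dz_{-j}\le f_{ij}(\theta).$$

By Step 2, if $s$ is uniform on $(0,1)$, then $\xi(s)$ has density $A/\lambda$. This law has no atoms, so $s\mapsto\psi(y_s)$ is strictly convex.

Suppose that $z\in W$, that $z_j-z_i=\xi(s)$, and that $Y(z)=y_{s'}$. Then $\xi(s)$ is a subgradient of this strictly convex function at both $s$ and $s'$, so $s'=s$. Hence $z\in\partial\psi(y_s)$. By (6) and (8),

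$$h_{ij}(w^1-u(s))\ge A(\xi(s))\quad\text{for almost every }s.$$

Apply Jensen's inequality to the concave function $\log h_{ij}$, and then to the logarithm:

$$\log\frac H{h_{ij}(w^1+a^{ij})}\le\int_0^1\log\frac H{A(\xi(s))}\,ds\le2\log\int_0^1\sqrt{\frac H{A(\xi(s))}}\,ds=2\log\Big(\frac1\lambda\int_{\mathbb R}\sqrt{HA}\Big).$$

Let $\theta_0$ be a mode of $f_{ij}$. Log-concavity gives $\sqrt{HA(\theta)}\le f_{ij}((\theta+\theta_0)/2)$, and the right side has integral $2$. The last display is therefore at most $2\log(2/\lambda)=\Lambda$. This proves (7).

*Step 4: comparing energies.* For any $w$, the tangent inequality for $\log h_{ij}$ and (7) give

$$\nabla h_{ij}(w)\cdot(w^1+a^{ij}-w)\ge h_{ij}(w)\log\frac{h_{ij}(w^1+a^{ij})}{h_{ij}(w)}\ge-\Lambda h_{ij}(w).$$

Multiply by $(v_i-v_j)^2$, sum over pairs, and remove the offsets using Lemma 9. At $w=w^t$ we have $w^1-w^t=(1-t)\Delta w$. So $\mathcal E(t)=v^\top L^\varepsilon(w^t)v$ satisfies

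$$(1-t)\,\mathcal E'(t)\ge-\Lambda\,\mathcal E(t).$$

Hence $(1-t)^{-\Lambda}\mathcal E(t)$ is nondecreasing. ∎

### A.5 Theorem 4(b)

Let $Q=\{w^1-c(x):x\in\overline\Omega\}$, a compact convex subset of $\mathbb R^K$, and set

$$\psi(y)=\max_{z\in Q}\big\{\langle z,y\rangle-\max_kz_k\big\}.$$

Every hard cell at $w^1$ meets $\Omega$, so $\psi(e_k)=0$. All subgradients of $\psi$ lie in $Q$. By (6), for almost every $s$, the vector $-u(s)$ belongs to

$$\{a:F_{ij}(a)\cap Q\ne\emptyset\}=F_{ij}(0)-Q .$$

This set is closed and convex, so it contains the average $a^{ij}$. There is therefore $x^*\in\overline\Omega$ such that $\zeta=w^1+a^{ij}-c(x^*)$ has maximal coordinates at both $i$ and $j$.

Fix any $w$ and $\varepsilon>0$. Consider the point $(1-t)x+tx^*$, the potentials $(1-t)w+t(w^1+a^{ij})$ and the temperature $(1-t)\varepsilon$. The corresponding softmax logits are

$$\frac{w-c(x)}\varepsilon+\frac{t\,\zeta}{(1-t)\varepsilon}.$$

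The second term decreases neither $p_i$ nor $p_j$. The map $x\mapsto(1-t)x+tx^*$ sends $\Omega$ into itself with Jacobian $(1-t)^d$. Hence

$$h_{ij}^{(1-t)\varepsilon}\big((1-t)w+t(w^1+a^{ij})\big)\ge(1-t)^{d-1}h_{ij}^\varepsilon(w).$$

Equality holds at $t=0$, and differentiating there gives

$$\nabla h^\varepsilon_{ij}(w)\cdot(w^1+a^{ij}-w)-\varepsilon\,\partial_\varepsilon h^\varepsilon_{ij}(w)\ge-(d-1)h^\varepsilon_{ij}(w).$$

Apply this at $(w^t,(1-t)\varepsilon)$, sum with weights $(v_i-v_j)^2$, and use Lemma 9. The function $\mathcal E(t)=v^\top L^{(1-t)\varepsilon}(w^t)v$ then satisfies $(1-t)\mathcal E'\ge-(d-1)\mathcal E$, which gives the claim. ∎

### A.6 Theorem 3

Subscripts indicate the density. Conductances are linear in the density, so $\alpha L_\rho\preceq L_q\preceq\kappa\alpha L_\rho$. Integrating (A2) gives $\alpha\le1$, so $M_\rho\ge M_q/\kappa$ coordinatewise.

For $\varepsilon>0$, Theorem 4(a) applied to $\rho$ has $\Lambda\le N-1$. Therefore

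$$b^\top\Delta w=\int_0^1\|\Delta w\|^2_{L_q^\varepsilon(w^t)}\,dt\ge\frac\alpha N\|\Delta w\|^2_{L^\varepsilon_\rho(w^0)}\ge\frac1{\kappa N}\|\Delta w\|_L^2.\tag{9}$$

The last step holds for the circuit of any density satisfying (A2).

For hard partitions, keep $w^0,w^1$ fixed and apply (9) with target $M^\varepsilon_q(w^1)$. Then let $\varepsilon\to0$, using Lemma 1(3).

When $\rho$ is uniform, Theorem 4(b) at initial temperature $\varepsilon/(1-t)$ gives instead

$$\big(M^\varepsilon_q(w^1)-M^\varepsilon_q(w^0)\big)^\top\Delta w\ge\alpha\int_0^1(1-t)^{d-1}\|\Delta w\|^2_{L_\rho^{\varepsilon/(1-t)}(w^0)}\,dt .$$

Fatou's lemma and Lemma 1(3) yield $b^\top\Delta w\ge\|\Delta w\|_L^2/(\kappa d)$ at $\varepsilon=0$.

Finally, Cauchy–Schwarz gives $b^\top\Delta w\le\|b\|_{L^\dagger}\|\Delta w\|_L$ and $|\Delta_{ij}|\le\sqrt{R_{ij}}\,\|\Delta w\|_L$. These prove (4). ∎

### A.7 Theorem 6

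Index the programs by $(k,\pm)$, $1\le k\le n$, and take

$$c_{k,\pm}(x)=-\sigma_kx_1\mp x_2/2,\qquad\sigma_1<\dots<\sigma_n.$$

For every choice of slopes, the balanced partition is the $2\times n$ grid. Its circuit is a ladder. Each rung has margin $1$ and conductance $1/n$. Each rail between columns $k$ and $k+1$ has resistance $2(\sigma_{k+1}-\sigma_k)$.

In $\mathrm L$, let all gaps $\sigma_{k+1}-\sigma_k$ equal $\eta$. In $\mathrm H$, keep $\sigma_1$ and change only the $r$th gap, to $1/\eta$. Let $R$ be the effective resistance across the first rung.

In $\mathrm L$, routing current $1/n$ through each rung gives $R^{\mathrm L}\le1+O(\eta)$, by Thomson's principle. In $\mathrm H$, use the test potential $\pm\frac12$ on the first $r$ columns and $0$ elsewhere. Dirichlet's principle gives $1/R^{\mathrm H}\le r/n+\eta/4$.

The function $\log(1+x)/(-\log(1-x))$ is decreasing on $(0,1)$. By Corollary 5 with $x=K\beta\le\frac12$, the ratio of displacements is at least

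$$\frac{R^{\mathrm H}}{R^{\mathrm L}}\cdot\frac{\log(3/2)}{\log2}.$$

The second factor exceeds $\frac12$. For small $\eta$, chosen independently of $\beta$, the ratio is therefore at least $n/(2r)=K/(4r)$. ∎

### A.8 Theorem 7

Let $p$ be the assignment at $w^0$ and put $u_k=e^{\Delta_{kj}/\varepsilon}$, so that $u_j=1$. Then

$$m_k=u_k\,\mathbb E_q\frac{p_k}{p^\top u},\qquad\mathbb E_q\big[p_k\,p^\top u\big]=\mu_ku_k-\varepsilon(Lu)_k .$$

Cauchy–Schwarz gives

$$\mu_k^2\le\frac{m_k}{u_k}\big(\mu_ku_k-\varepsilon(Lu)_k\big),$$

which rearranges to $Su\le0$. Since $S\mathbf 1=-g$ and $u_j=1$, we obtain $S_{-j}(u-\mathbf 1)_{-j}\le g_{-j}$ coordinatewise.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $u_i\le1+[S_{-j}^{-1}g_{-j}]_i$, which is the claim.

For the sufficient condition, take $v\ne0$ with $v_j=0$. Then $v_k^2\le R_{kj}\|v\|_L^2$ for each $k$, so

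$$v^\top Sv\ge\Big(\varepsilon-\sum_k\max(g_k,0)R_{kj}\Big)\|v\|_L^2>0 .\qquad∎$$
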